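# Log-normal geographic heterogeneity can replace small-area census counts in a hierarchical model for non-randomly missing race/ethnicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Race/ethnicity is often missing from surveillance records, with a probability that depends on the missing value. Trangucci, Chen and Zelner (2022) correct for this using small-area census counts. We ask whether their hierarchical model needs those counts. We keep its assumptions that areas are independent draws and that an area's reporting probabilities are independent of its case counts, and we drop the census and all parametric forms. We also allow a race-blind loss of labels, through cases never being interviewed, that depends on the caseload in an unknown way. Suppose the true counts are Poisson log-normal, with nonsingular covariance and unknown, positive, bounded populations. If a complete set of interviews has positive probability at every caseload, the joint distribution of case counts by group is identified in this nonparametric model. For almost every value of the log-normal parameters, an explicit estimator of the mean counts converges at rate $G^{-1/2}$ in the number of areas $G$, under conditions that two interviews per area satisfy. When every case is interviewed, we also classify Poisson mixtures whose group intensities have finite means and are independent up to a common size factor. These are identified for every distribution of reporting probabilities if and only if no two groups are gamma distributed with the same scale, a constant counting as scale zero.

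## 1. Introduction

Comparing disease burden across racial/ethnic groups requires knowing how many cases each group has had. Surveillance systems record the total number of cases in an area, but often not the group of each case. If some groups are less likely than others to have their race recorded, the labels are not missing at random (NMAR), and both dropping and routinely imputing the incomplete records can distort the comparison.

Trangucci, Chen and Zelner (2022), hereafter TCZ, address this with a Poisson selection model. Their identifiability results require a known, full-rank table of population counts in each area. They regard this as the main limitation of their analysis, which had to pair cases from 2020 with a census from 2010.

The model that TCZ fit has a second source of information, which their identifiability results do not use. Incidence and reporting probabilities vary between areas as independent random effects. It is natural to ask whether this variation could do the work of the census, and whether it could do so without the assumed distributions of the random effects.

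We show that it can. Data generated by their hierarchical model determine the distribution of cases by group, even if the analyst knows no area's population and assumes no parametric family. This remains true when overloaded offices lose labels without regard to race, at an unknown rate that depends on their caseload. The answer does depend on the true form of the heterogeneity. It can fail for the beta-gamma family that TCZ use to study prior sensitivity.

### 1.1 Alternative approaches

The usual nonparametric route to identification under NMAR missingness is a shadow variable, which predicts the missing value but has no direct effect on missingness (Baker and Laird, 1988; D'Haultfœuille, 2010; Wang, Shao and Kim, 2014; Beppu and Morikawa, 2023). The simplest case of our argument treats an area's caseload as such a variable. In our general model it is not one, because it affects missingness directly. The label of another case in the same area is not one either, because the two cases share random reporting probabilities.

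A second route restricts the outcome distribution. Miao, Ding and Geng (2016) establish identifiability within normal and normal-mixture families, and Stasny (1991) models area-specific response probabilities with a parametric hierarchy. Here only the true law is log-normal, and competing laws need not even be Poisson mixtures.

Hopkins et al. (2025) study multi-category measurements distorted by unit-specific and category-specific factors, a structure close to ours. They identify fold-differences between covariate levels, whereas we use the observed totals to recover the category levels themselves. Chasalow, Dasanaike and Imai (2026) recover the geographic prevalence of groups from name lists, which we do not require.

Identification that fails for one special family goes back at least to Reiersøl (1950), and Gao, Cai and Hara (2026) give a recent instance for thinned counts. Our exceptional family comes from Lukacs's (1955) characterization of the gamma distribution.

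### 1.2 Paper roadmap

Section 2 defines the model, states the identifiability results and constructs the estimator. Section 3 discusses the assumptions. The proofs are in the appendices.

## 2. Methods

Fix an age-sex stratum and $J\ge2$ groups, and let the areas be independent and identically distributed. In a generic area, let $Y\in\mathbb N^J$ count the cases by group, and let $N=\sum_jY_j$ be the caseload. A uniformly random subset of $K\le N$ cases is interviewed. Each interviewed case from group $j$ has its label recorded, independently, with probability $P_j\in(0,1]$. The vector $P$ is random and specific to the area. We observe only $N$ and the vector $X$ of labelled counts.

Let $\mathcal M$ be the set of all laws of $(Y,K,P)$ such that:

- (M.a) $P$ is independent of $(Y,K)$;
- (M.b) $K$ is independent of $Y$ given $N$.

The laws of $Y$, of $P$, and of $K$ given $N$ are otherwise unrestricted. Let $\mathcal M_0$ be the subset in which $K=N$. The law of $Y$ is *identified* in one of these models if every member with the true distribution of $(X,N)$ has the true distribution of $Y$.

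Write $|k|=\sum_jk_j$ and $x^k=\prod_jx_j^{k_j}$. Let $(y)_k=\prod_j(y_j)_{k_j}$ be the product of falling factorials, $e_j$ the $j$th unit vector, and $\circ$ the entrywise product. For $|k|=r\le n$, put

$$\pi(k)=\mathbb E P^k,\qquad q_r(n)=\mathbb E[(K)_r\mid N=n],\qquad f(k,n)=\frac{\mathbb E[(Y)_k\mid N=n]}{(n)_r}.$$

Counting ordered tuples of labelled cases gives $\mathbb E[(X)_k\mid Y,K,P]=P^k(Y)_k(K)_r/(N)_r$. By (M.a) and (M.b),

$$\mathbb E[(X)_k\mid N=n]=\pi(k)\,q_r(n)\,f(k,n).\tag{1}$$

We also have $\sum_jf(k+e_j,n)=f(k,n)$ for $|k|<n$. When $|k|=n$, we have $\Pr(Y=k\mid N=n)=\binom nk f(k,n)$.

Suppose all factors in (1) are positive under the true law, and let primes denote another member of $\mathcal M$ with the same observed distribution. Then

$$f'(k,n)=c(k)\,\gamma_{|k|}(n)\,f(k,n),\qquad c=\pi/\pi',\quad \gamma_r=q_r/q_r'.\tag{2}$$

Define the probability vector $w(k,n)$ by $w_j(k,n)=f(k+e_j,n)/f(k,n)$. Summing $f'(k+e_j,n)$ over $j$ gives

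$$\sum_j\frac{c(k+e_j)}{c(k)}\,w_j(k,n)=\frac{\gamma_{|k|}(n)}{\gamma_{|k|+1}(n)},\qquad |k|<n.\tag{3}$$

In all our theorems the true $Y$ is a *Poisson mixture*: given a random $\Lambda\in(0,\infty)^J$, the $Y_j$ are independent Poisson$(\Lambda_j)$. With $T=|\Lambda|$ and $W=\Lambda/T$,

$$\Pr(N=n)\,f(k,n)=\mathbb E\big[W^ke^{-T}T^n/n!\big].\tag{4}$$

### 2.1 Modeling incidence when missingness depends on both caseload and race/ethnicity

In the hierarchical model that TCZ fit, the intensity of group $j$ in area $g$ and stratum $i$ is $E_{igj}\lambda_{gj}\exp(z_i^T\beta_g)$. Here $E_{igj}$ is the population, and $\log\lambda_g$ and $\beta_g$ are independent normal vectors. The reporting probabilities are functions of separate, independent random effects.

Regard the unknown population vectors as draws from a law on a bounded set of positive integer vectors, independent of the random effects. Each stratum of their model is then a member of $\mathcal M_0$ that satisfies the conditions below, with $\zeta$ the vector of log populations.

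#### 2.1.1 Identifiability properties of the model

**Theorem 2.1.** *Let the true law belong to $\mathcal M$, and suppose that:*

- *(L.a) $Y$ is a Poisson mixture with $\log\Lambda=\xi+\zeta$, where $\xi\sim\mathrm N(\alpha,\Sigma)$ and $\Sigma$ is positive definite;*
- *(L.b) $\zeta$ is bounded and independent of $\xi$;*
- *(L.c) $\Pr(K=n\mid N=n)>0$ for every $n$.*

*Then the law of $Y$ is identified in $\mathcal M$.*

The proof is in Appendix C. There is no exceptional set of parameters and no rank condition on the populations, which may be identical in all areas.

#### 2.1.2 Model intuition

When $K=N$, the first moments satisfy $\sum_j\mathbb E[X_j\mid N=n]/\pi(e_j)=n$. This is a linear system for the inverse mean reporting probabilities. Caseload classes take the place of census strata, and the system has a unique solution if the mix of cases changes enough with the caseload.

With caseload-dependent loss, the right-hand side becomes the unknown $q_1(n)$, and first moments no longer restrict $\pi$. Higher moments still do. In (3), the unknown coefficients do not depend on $n$, while the unknown right-hand side depends on $k$ only through $|k|$.

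The proof compares two large multi-indices of equal size. As functions of $\log n$, suitably rescaled, their vectors $w(k,n)$ converge to curves with kinks in different places. A function that is a linear combination of the coordinates of each curve has no kinks, and this forces it to be constant.

### 2.2 Modeling incidence when every case is interviewed

In $\mathcal M_0$ there is a sufficient condition that applies to any Poisson mixture.

**Proposition 2.2.** *Let the true law belong to $\mathcal M_0$, with $Y$ a Poisson mixture. Suppose that for some real $k\in[0,\infty)^J$ the $J$ random variables $\mathbb E[W^kW_j\mid T]$ are linearly independent. Then the laws of $Y$ and $P$ are identified in $\mathcal M_0$.*

The case $k=0$ is the shadow-variable rank condition. Allowing any real $k$ leads to exact answers in two settings.

**Theorem 2.3.** *Let $Y$ be a Poisson mixture. Call its law* recoverable *if it is identified in $\mathcal M_0$ whatever the true law of $P$.*

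1. *If $J=2$, the law is recoverable if and only if $W$ and $T$ are not independent.*
2. *Let $J\ge2$ and $\Lambda_j=SZ_j$, where $S,Z_1,\dots,Z_J$ are independent and positive with finite means. The law is recoverable if and only if no two of the $Z_j$ are gamma distributed with the same scale. A constant counts as a gamma variable of scale zero.*

The proofs are in Appendix D. The factor $S$ represents area size or a shared level of transmission. Competing laws are not required to have independent groups.

The gamma exception can matter at ordinary levels of missingness. Take two groups, and use the conjugate priors of TCZ (Section 2.1.3) as the between-area distribution. That is, let $\Lambda_j\sim\mathrm{Gamma}(a_j+b_j,r)$ and $P_j\sim\mathrm{Beta}(a_j,b_j)$, all independent. Then $P_j\Lambda_j$ and $(1-P_j)\Lambda_j$ are independent gamma variables with shapes $a_j$ and $b_j$. The data therefore depend on $b_1,b_2$ only through their sum. With $a_1=a_2=4$ and $b_1+b_2=2$, one label in five is missing, and $\mathbb EY_1/\mathbb EY_2$ can be anywhere in $(2/3,3/2)$.

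### 2.3 Inference

We return to $\mathcal M$ and estimate $\mu_j=\mathbb EY_j$ from $G$ areas. Per-capita incidence then requires only the region-wide population of each group in the stratum. Define

$$p_n=\Pr(N=n),\qquad A_l(n)=\mathbb E[X_l\mathbb 1_{N=n}],\qquad B_{lj}(n)=\mathbb E[X_l(X_j-\delta_{lj})\mathbb 1_{N=n}],$$

and let hats denote the corresponding averages over areas. Let $\hat\Theta\in\mathbb R^{J\times J}$ minimize

$$\sum_n\sum_{l<m}\Big(\hat A_m(n)\sum_j\Theta_{lj}\hat B_{lj}(n)-\hat A_l(n)\sum_j\Theta_{mj}\hat B_{mj}(n)\Big)^2\tag{5}$$

subject to $\Theta_{11}=1$. This is a linear least-squares problem. Put

$$\hat d_j=\frac{\hat\Theta_{1j}}{\hat\Theta_{j1}},\qquad \hat\mu_j=\sum_n n\hat p_n\,\frac{\hat d_j\hat A_j(n)}{\sum_l\hat d_l\hat A_l(n)}.$$

An undefined fraction in $\hat\mu_j$ is replaced by $1/J$. The estimator pools areas with equal caseloads, reweights their labelled cases, and scales them up to the caseload.

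**Theorem 2.4.** *For each bounded law of $\zeta$ there is a real-analytic function $D(\alpha,\Sigma)$, not identically zero on $\{\Sigma=\sigma^2I\}$, with the following property. Let the true law belong to $\mathcal M$ and satisfy (L.a), (L.b) and:*

- *(R.a) $D(\alpha,\Sigma)\neq0$;*
- *(R.b) $\Pr(K\ge2\mid N=n)>0$ for every $n\ge2$;*
- *(R.c) $\inf_{n\ge1}\mathbb E[K\mid N=n]>0$.*

*Then $\hat d_j=\mathbb EP_1/\mathbb EP_j+O_p(G^{-1/2})$ and $\hat\mu_j=\mu_j+O_p(G^{-1/2})$ for every $j$.*

The proof is in Appendix E. Condition (R.a) holds for almost every $(\alpha,\Sigma)$. The same is true within any linear family of covariance matrices that contains the identity. This includes the family $\mathrm{diag}(\sigma_\lambda^2)+t\mathbf 1\mathbf 1^T$ that arises in the model fitted by TCZ.

Conditions (R.b) and (R.c) allow $K=\min(N,2)$. One interview per area is not enough. Suppose $K=\min(N,1)$. Take $P'\equiv\mathbf 1$, give $K'$ the law of $|X|$ given $N$, and let $Y'$ be multinomial given $N=n$, with probabilities proportional to $\pi(e_j)f(e_j,n)$. This member of $\mathcal M$ reproduces the data, and it has different means unless all $\pi(e_j)$ are equal.

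## 3. Discussion

### 3.1 Limitations

The independence assumptions carry the identification. Condition (M.a) excludes a dependence of the group-specific reporting probabilities on an area's composition, as does the model that TCZ fit.

Condition (M.b) cannot simply be dropped. For a Poisson mixture in $\mathcal M_0$, assign each unlabelled case a group drawn with probabilities proportional to $P\circ\Lambda$, and set $K'=|X|$ and $P'\equiv\mathbf 1$. This reproduces the data and satisfies (M.a), but in general it changes the law of $Y$.

Theorem 2.1 uses moments of high order and says nothing about precision. The rate in Theorem 2.4 is pointwise in the parameters and asymptotic in the number of areas. The thirteen areas analyzed by TCZ would be too few to rely on it, and we report no simulations or data analysis.

### 3.2 Conclusion

With many areas, the independence already assumed in the hierarchical model of TCZ makes the small-area census unnecessary for identification. It also leaves room for an unknown, race-blind effect of caseload on missingness. A census-free estimate therefore provides a check on analyses whose denominators may be out of date. Two questions remain open: whether the exceptional set in Theorem 2.4 is empty, and how the classification in Theorem 2.3 changes under caseload-dependent loss.

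## Appendix A. A moment lemma

A *moment function* is a function $F(k)=\int x^k\,\mu(dx)$ on $[0,\infty)^J$, where $\mu$ is a finite signed measure on $(0,1]^J$. Moment functions are continuous, and real-analytic on $(0,\infty)^J$. They are closed under sums and products, since products correspond to multiplicative convolution.

**Lemma A.1.** *Let $\mathcal C\subset\mathbb N^J$ be closed under addition and contain $J$ linearly independent vectors. A moment function that vanishes on $\mathcal C$ vanishes identically.*

*Proof.* Let $v_1,\dots,v_J\in\mathcal C$ be linearly independent. The map $x\mapsto(x^{v_1},\dots,x^{v_J})$ is a homeomorphism of $(0,\infty)^J$ that sends $(0,1]^J$ into itself. The image of $x^{v_1}\mu(dx)$ under this map has moments $F(v_1+\sum_im_iv_i)=0$ for all $m\in\mathbb N^J$. By the Weierstrass theorem the image is zero, and hence $\mu=0$. ∎

## Appendix B. Lemmas for log-normal intensities

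### B.1 The limiting curves

Fix a positive definite $\Sigma$. For $\kappa\in(0,\infty)^J$ and $\tau\ge0$, let $\nu=\nu(\kappa,\tau)$ minimize

$$\tfrac12\nu^T\Sigma\nu-(\Sigma\kappa-\tau\mathbf 1)^T\nu\qquad\text{over }\nu\ge0.$$

The minimizer is continuous in $\tau$. It is characterized by

$$\Sigma\kappa-\tau\mathbf 1=\Sigma\nu-\rho,\qquad \nu\ge0,\quad\rho\ge0,\quad \nu_j\rho_j=0\ \text{ for all }j.\tag{6}$$

Thus $\nu(\kappa,0)=\kappa$, and $\nu=0$ exactly when $\tau\ge\bar\tau(\kappa):=\max_j(\Sigma\kappa)_j$. For $\tau<\bar\tau(\kappa)$, put $\omega(\kappa,\tau)=\nu/|\nu|$.

Call an index $j$ *degenerate* at $\tau$ if $\nu_j=\rho_j=0$, and in that case call $\tau$ a *breakpoint* of $\kappa$. Near any other $\tau$, the support $A$ of $\nu$ is constant, so $\nu_A=\Sigma_{AA}^{-1}(\Sigma\kappa-\tau\mathbf 1)_A$ is affine in $\tau$.

The *entry time* of $j$ is $\sup\{\tau:\nu_j(\kappa,\tau)>0\}$. Entry times are positive, and the largest is $\bar\tau(\kappa)$. By continuity, $j$ is degenerate at its entry time.

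Call $\kappa^1,\dots,\kappa^m$ a *separating family at level* $\tau^\dagger$ if:

- (i) each $\kappa^i$ has distinct entry times, exactly one of which is at least $\tau^\dagger$;
- (ii) no $\tau\in(0,\tau^\dagger)$ is a breakpoint of every $\kappa^i$.

**Lemma B.1.** *For a separating family there are $\tau^1,\dots,\tau^R\in(0,\tau^\dagger)$ and $\varepsilon>0$ with the following property. Let $w^{i,u}$ be probability vectors within $\varepsilon$ of $\omega(\kappa^i,\tau^u)$, and let $b^1,\dots,b^m\in\mathbb R^J$. If $b^1\cdot w^{1,u}=\dots=b^m\cdot w^{m,u}$ for every $u$, then all entries of all the $b^i$ are equal.*

*Proof.* Suppose first that the functions $b^i\cdot\omega(\kappa^i,\tau)$ coincide on $(0,\tau^\dagger)$. By (ii), their common value is locally a ratio of affine functions, so it is real-analytic on the whole interval. By (i), it is constant near the right endpoint, where only one coordinate of $\nu(\kappa^1,\tau)$ is nonzero. It therefore equals a constant $\beta$ throughout.

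Put $a=b^i-\beta\mathbf 1$, so that $a\cdot\nu(\kappa^i,\tau)=0$ on $(0,\tau^\dagger)$. Suppose $a\ne0$. Among the indices with $a_j\neq0$, take the one with the largest entry time. By (i), there is a $\tau\in(0,\tau^\dagger)$ that exceeds the entry times of the other such indices and has $\nu_j>0$. At this point $a\cdot\nu=a_j\nu_j\neq0$, a contradiction.

So these linear equations in $mJ$ unknowns have rank $mJ-1$, and finitely many values of $\tau$ already attain this rank. A small perturbation cannot lower the rank, and constant vectors solve the perturbed system. ∎

**Lemma B.2.** *For every positive definite $\Sigma$ there is a separating family $\kappa^1,\kappa^2$ with $|\kappa^1|=|\kappa^2|=1$.*

*Proof.* Null sets refer to Lebesgue measure on the open simplex.

Suppose two indices are degenerate at the same $\tau$. By (6), $\Sigma\kappa$ lies in the span of $\mathbf 1$ and $J-2$ vectors of the form $\Sigma e_l$ or $e_l$. This confines $\kappa$ to finitely many proper linear subspaces. Hence almost every $\kappa$ has distinct entry times.

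Next suppose $j$ is degenerate at $\tau<\bar\tau(\kappa)$. Let $A$ be the support of $\nu$ together with $j$, so that $|A|\ge2$ and $\rho_A=0$. Let $v$ be $\Sigma_{AA}^{-1}e_j$, padded with zeros. Then $\nu_j=0$ reads

$$v^T\Sigma\kappa=\tau\,v^T\mathbf 1.\tag{7}$$

There are finitely many possible $v$. Since $(\Sigma v)_A=e_j$ and $|A|\ge2$, the left side of (7) is a nonconstant affine function on the simplex. This has two consequences. For each fixed $\tau$, the set of $\kappa$ having $\tau$ as a breakpoint below $\bar\tau(\kappa)$ is null. Also, almost every $\kappa$ has $v^T\Sigma\kappa\neq0$ for all $v$, and so has finitely many breakpoints.

Almost every $\kappa$ satisfies (i) for some rational $\tau^\dagger$. Hence for one such $\tau^\dagger$, the set of $\kappa$ satisfying (i) has positive measure. Choose $\kappa^1$ in this set with finitely many breakpoints. Then choose $\kappa^2$ in the same set, avoiding the null set of points that share a breakpoint in $(0,\tau^\dagger)$ with $\kappa^1$. ∎

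### B.2 Convergence to the curves

The next proof combines Laplace's method with integration by parts, in the manner of Stein (1981).

**Lemma B.3.** *Fix $\kappa\in(0,\infty)^J$ and $0<\tau<\bar\tau(\kappa)$, and let $L\to\infty$ along a sequence. For each $L$, let $\log\Lambda$ have a positive $C^1$ density $g_L$. Let $k_L\in\mathbb N^J$ satisfy $|k_L|\le L$, and put $U(y)=k_L\cdot y+\log g_L(y)$. Suppose that, for some $a_L\in[1,L]$ and $\varepsilon_L\to0$,*

$$\big\|a_L^{-1}\nabla U(y)-(\kappa-\Sigma^{-1}y/L)\big\|\le\varepsilon_L\,(1+\|y\|/L)\qquad\text{for all }y.\tag{8}$$

*Then $w(k_L,\lceil e^{L\tau}\rceil)\to\omega(\kappa,\tau)$.*

*Proof.* Let $y=\log\Lambda$, $s=\log T$ and $m=\lceil e^{L\tau}\rceil-|k_L|$. By (4), the vector $w$ is the mean of $W$ under the density proportional to $e^{U(y)}\exp(ms-e^s)$. All expectations below refer to this density. Constants $c,C>0$ do not depend on $L$.

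Use the coordinates $s$ and $z_j=y_j-y_J$ for $j<J$. This change of variables has unit Jacobian, and $\partial y/\partial z_j=e_j-W_j\mathbf 1$.

Put $x=y/L$ and $\varphi(x)=\kappa\cdot x-\frac12x^T\Sigma^{-1}x$. Integrating (8) along a ray gives

$$U(y)-U(0)=a_LL\,\big\{\varphi(x)+O\big(\varepsilon_L(1+\|x\|^2)\big)\big\}.\tag{9}$$

*Step 1: $s$ concentrates.* Let $\Phi(s)=\int e^{U-U(0)}dz$. By (9), $\Phi(s)\le e^{CL^2}$ for all $s$. Restricting the integral to $\|z\|\le1$ shows that $\Phi(s)\ge e^{-CL^2}$ when $|s-\log m|\le1$.

The factor $\exp(ms-e^s)$ is proportional to the density of the logarithm of a Gamma$(m,1)$ variable. That law gives mass at most $2e^{-cm}$ to $|s-\log m|>1$. Since $m\sim e^{L\tau}$, we obtain $\Pr(|s-L\tau|\le2)\to1$. As $W$ is bounded, it suffices to show that $\mathbb E[W\mid s]\to\omega$ uniformly over $|s-L\tau|\le2$.

*Step 2: $x$ concentrates given $s$.* Put $x^*=\Sigma(\kappa-\nu)=\tau\mathbf 1-\rho$ and $z_j^*=x_j^*-x_J^*$. By (6) and $\nu\neq0$,

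$$\max_jx^*_j=\tau,\qquad\nabla\varphi(x^*)=\nu,\qquad\nu\cdot x^*=\tau|\nu|.$$

Every $x_j$ is at most $s/L\le\tau+2/L$. Expanding $\varphi$ about $x^*$ therefore gives

$$\varphi(x)\le\varphi(x^*)+C/L-c\|x-x^*\|^2.$$

On the other hand, $\|z-Lz^*\|\le1$ implies $y=Lx^*+O(1)$, and this bounds the normalizing constant from below. By (9), the conditional density of $z$ is then at most

$$C\exp\big\{a_LL\,\big(o(1)-c\|x-x^*\|^2\big)\big\}.$$

Also $\|z/L-z^*\|\le C\|x-x^*\|$. So for each fixed $\delta>0$, the region $\|x-x^*\|>\delta$ contributes $O(L^{J-1}e^{-c\delta^2L})$ to $\mathbb E[\|x-x^*\|\mid s]$. Hence this expectation tends to zero. By (8),

$$\mathbb E\big[\|a_L^{-1}\nabla U-\nu\|\;\big|\;s\big]\to0.$$

*Step 3: the mean of $W$.* For large $L$, the function $e^U$ has Gaussian decay in $z$, and $\nabla U$ grows at most linearly. Thus $\int\partial_{z_j}e^U\,dz=0$, which says that

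$$\mathbb E[\partial_jU\mid s]=\mathbb E\Big[W_j\sum_l\partial_lU\;\Big|\;s\Big],\qquad j<J.$$

Dividing by $a_L$ gives $\nu_j=|\nu|\,\mathbb E[W_j\mid s]+o(1)$. The case $j=J$ follows because $|W|=1$. ∎

Under (L.a) and (L.b), differentiating the Gaussian convolution shows that the density $g$ of $\log\Lambda$ satisfies

$$\nabla\log g(y)=-\Sigma^{-1}\big(y-\alpha-\mathbb E[\zeta\mid\log\Lambda=y]\big).\tag{10}$$

## Appendix C. Proof of Theorem 2.1

By (4) and (L.c), every factor in (1) is positive. So (2) and (3) hold for any competing law in $\mathcal M$.

Take $\kappa^1,\kappa^2$ from Lemma B.2, and $\tau^u,\varepsilon$ from Lemma B.1. Put $n_u=\lceil e^{L\tau^u}\rceil$. If $|k_L|=L$ and $k_L/L\to\kappa^i$, then (10) gives (8) with $g_L=g$ and $a_L=L$.

It follows that there are $\delta>0$ and $L_0$ such that

$$\|w(k,n_u)-\omega(\kappa^i,\tau^u)\|<\varepsilon\quad\text{whenever }|k|=L\ge L_0\text{ and }\|k/L-\kappa^i\|<\delta.$$

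Otherwise some sequence would contradict Lemma B.3. Enlarge $L_0$ so that, for every $L\ge L_0$, all $n_u$ exceed $L$ and there is a $k^2\in\mathbb N^J$ with $|k^2|=L$ and $\|k^2/L-\kappa^2\|<\delta$. Let

$$\mathcal C=\big\{k\in\mathbb N^J:\ |k|\ge L_0,\ \|k/|k|-\kappa^1\|<\delta\big\}.$$

Take $k^1\in\mathcal C$, and a $k^2$ as above with $|k^2|=|k^1|$. Put $b^i_j=c(k^i+e_j)/c(k^i)$. The right side of (3) is the same for $k^1$ and $k^2$, so

$$b^1\cdot w(k^1,n_u)=b^2\cdot w(k^2,n_u)\qquad\text{for every }u.$$

Lemma B.1 now gives $c(k+e_j)=c(k+e_l)$ for all $k\in\mathcal C$ and all $j,l$. Equivalently, the moment function

$$k\mapsto\pi(k+e_j)\pi'(k+e_l)-\pi(k+e_l)\pi'(k+e_j)$$

vanishes on $\mathcal C$. The set $\mathcal C$ is closed under addition and contains $J$ linearly independent vectors. By Lemma A.1, this function vanishes everywhere.

Thus $c(k)$ depends only on $|k|$ throughout $\mathbb N^J$. Taking $|k|=n$ in (2) shows that the two conditional laws of $Y$ given $N=n$ are proportional, and hence equal. The law of $N$ is observed, so the laws of $Y$ agree. ∎

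## Appendix D. Proofs for Section 2.2

### D.1 Proof of Proposition 2.2

In $\mathcal M_0$ we have $\gamma_r\equiv1$. Fix $k\in\mathbb N^J$ and put $a_j(k)=c(k+e_j)-c(k)$. By (3) and (4),

$$\mathbb E\big[W^k(a(k)\cdot W)\,e^{-T}T^n\big]=0\qquad\text{for all }n>|k|.$$

The signed measure $t^{|k|+1}e^{-t}\,\mathbb E[W^k(a(k)\cdot W);T\in dt]$ has an exponential moment, and all its moments vanish. It is therefore zero, and $\mathbb E[W^k(a(k)\cdot W)\mid T]=0$.

Let $k^0$ be the exponent in the hypothesis. Define

$$\psi_i(T)=\mathbb E[W^{k^0}W_i\mid T],\qquad F(k)=\det\big(\mathbb E[W^kW_j\psi_i(T)]\big)_{i,j}.$$

Then $F$ is a moment function, and $F(k^0)$ is a nonzero Gram determinant. By the previous paragraph, $F(k)a_j(k)=0$ on $\mathbb N^J$.

Put $\Delta_j(k)=\pi(k+e_j)\pi'(k)-\pi(k)\pi'(k+e_j)$. The moment function $F\Delta_j$ vanishes on $\mathbb N^J$, and hence identically by Lemma A.1. Since $F\neq0$ on a nonempty open subset of $(0,\infty)^J$, analyticity and continuity give $\Delta_j\equiv0$.

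Therefore $c\equiv c(0)=1$. So $\pi=\pi'$, which determines the law of $P$, and $f=f'$ by (2). ∎

### D.2 A characterization of the gamma distribution

For a positive random variable $Z$, and for $r\ge0$ and $s>0$, put

$$h_r(s)=\frac{\mathbb E[Z^{r+1}e^{-sZ}]}{\mathbb E[Z^re^{-sZ}]}.$$

**Lemma D.1.** *If $\mathbb EZ<\infty$ and the functions $h_r$ span a finite-dimensional space $H$, then $Z$ is gamma distributed or constant.*

*Proof.* Differentiation gives $h_r'=h_r(h_r-h_{r+1})$. The set

$$\mathcal A=\{(u,v)\in H\times H:\ u(1)=1,\ u'=uv\}$$

is real algebraic, since it is cut out by polynomial equations in the coordinates of $u$ and $v$. It contains $(h_r/h_r(1),\,h_r-h_{r+1})$ for every $r$.

Fix $s$. The image of $\mathcal A$ under the linear map $(u,v)\mapsto(\int_1^sv,\,u(s))$ lies in the graph of the exponential function. It is semialgebraic by the Tarski–Seidenberg theorem, which states that polynomial images of semialgebraic sets are semialgebraic (Bochnak, Coste and Roy, 1998, Chapter 2).

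If this image were infinite, its projection on the first axis would contain an interval. A planar semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. The exponential function would then be algebraic on that interval, which is false. So the image is finite.

Thus $h_r(s)/h_r(1)$ takes finitely many values as $r$ varies. It is continuous in $r$, so it does not depend on $r$. In particular $h_1=(1+\theta)h_0$ for a constant $\theta$, and $\theta\ge0$ by the Cauchy–Schwarz inequality.

Hence $h_0'=-\theta h_0^2$, so $1/h_0(s)=1/\mathbb EZ+\theta s$. Since $h_0=-(\log\mathbb Ee^{-sZ})'$, the Laplace transform of $Z$ is that of a gamma law if $\theta>0$, and of a constant if $\theta=0$. ∎

### D.3 Proof of Theorem 2.3

*Sufficiency in part 1.* Put $F_k=\mathbb E[W^k\mid T]$, which is positive. Suppose the hypothesis of Proposition 2.2 fails. For every $k$, the variables $F_{k+e_1}$ and $F_{k+e_2}$ are then proportional, and they sum to $F_k$. Each is therefore a constant multiple of $F_k$. By induction from $F_0=1$, all conditional moments of $W$ are constant, so $W$ is independent of $T$.

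*Sufficiency in part 2.* Let $h^j_r$ be the functions of Section D.2 for $Z_j$. If $Z_j$ is gamma with scale $\sigma_j\ge0$, take $k_j=0$. Then $h^j_0(s)\propto1/(1+\sigma_js)$, and these functions are linearly independent because the scales are distinct.

For each remaining group in turn, Lemma D.1 lets us choose $k_j$ so that $h^j_{k_j}$ is outside the span of the functions already chosen. All $J$ chosen functions are then linearly independent.

Suppose $\mathbb E[W^k(a\cdot W)\mid T]=0$. Multiply by $T^z=S^z|Z|^z$ with $0<z<1$, and take expectations. Since $W=Z/|Z|$ and $S$ is independent of $Z$,

$$\mathbb E\big[W^k(a\cdot W)|Z|^z\big]=0\qquad\text{for all }0<z<1.$$

By uniqueness of Mellin transforms, $W^k(a\cdot W)$ has conditional mean zero given $|Z|$. Multiply by $|Z|^{|k|+1}e^{-s|Z|}$, take expectations, and divide by $\prod_j\mathbb E[Z_j^{k_j}e^{-sZ_j}]$. This gives $\sum_ja_jh^j_{k_j}(s)=0$ for all $s>0$. So $a=0$, and Proposition 2.2 applies.

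*Necessity in both parts.* Relabel the groups if needed, and put $V=\Lambda_1/(\Lambda_1+\Lambda_2)$. In each excluded case, $V$ is independent of $(\Lambda_1+\Lambda_2,\Lambda_3,\dots,\Lambda_J)$. In part 2, this is because the ratio of two independent gamma variables of equal scale is independent of their sum.

Take $P\equiv\frac13\mathbf 1$. For $b\in[\frac13,\frac23]$, set

$$\Lambda_1'=b(\Lambda_1+\Lambda_2),\qquad\Lambda_2'=(1-b)(\Lambda_1+\Lambda_2),\qquad P_1'=\frac V{3b},\qquad P_2'=\frac{1-V}{3(1-b)},$$

and leave the other coordinates unchanged. Then $P'\in(0,1]^J$ is independent of $\Lambda'$. Moreover $P'\circ\Lambda'=P\circ\Lambda$ and $T'=T$, so Poisson thinning gives the same law of $(X,N)$. Different values of $b$ give different laws of $Y'$, because $\Pr(Y'=e_1)/\Pr(Y'=e_2)=b/(1-b)$. ∎

## Appendix E. Proof of Theorem 2.4

*Construction of $D$.* Consider the linear system in $b^1,\dots,b^J\in\mathbb R^J$ given by

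$$b^l\cdot w(e_l,n)=b^m\cdot w(e_m,n),\qquad l<m,\quad n\ge2.\tag{11}$$

Constant vectors solve it. We first find parameters at which they are the only solutions.

Let $\alpha_0=(2,4,\dots,2J)$ and $\kappa^l=\alpha_0+e_l$. When the matrix in Appendix B is the identity, $\nu_j(\kappa,\tau)=(\kappa_j-\tau)_+$. The entry times and the breakpoints of $\kappa$ are then its coordinates. No number is a coordinate of every $\kappa^l$, and each $\kappa^l$ has distinct coordinates, exactly one of which is at least $2J$. So $\kappa^1,\dots,\kappa^J$ is a separating family at level $2J$.

Take the true parameters to be $(L\alpha_0,LI)$. By (10),

$$e_l+\nabla\log g_L(y)=\kappa^l-y/L+O(1/L)$$

uniformly in $y$. Thus Lemma B.3 applies with $a_L=1$, $k_L=e_l$ and the identity matrix. By Lemma B.1, for one sufficiently large $L$, finitely many equations of (11) have rank $J^2-1$.

Let $D(\alpha,\Sigma)$ be a minor of order $J^2-1$ of those equations that is nonzero at $(L\alpha_0,LI)$. Each quantity in (4) is the integral of a positive bounded function against the $\mathrm N(\alpha,\Sigma)$ density, so it is positive and real-analytic in $(\alpha,\Sigma)$. Hence $D$ is real-analytic. Wherever $D\neq0$, system (11) has only constant solutions.

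*The weights.* Let $\mathcal L\Theta$ be the array of bracketed terms in (5) with the hats removed, and let $\hat{\mathcal L}\Theta$ be its sample version. Put $b^l_j=\Theta_{lj}\,\pi(e_l+e_j)/\pi(e_l)$. By (1), the $(l,m,n)$ entry of $\mathcal L\Theta$ for $n\ge2$ is

$$p_n^2\,q_1(n)q_2(n)\,\pi(e_l)\pi(e_m)\,f(e_l,n)f(e_m,n)\,\big\{b^l\cdot w(e_l,n)-b^m\cdot w(e_m,n)\big\},$$

and the entries with $n\le1$ are zero. The prefactor is positive by (R.b). By (R.a), the kernel of $\mathcal L$ is therefore spanned by the matrix $\Theta^*$ with

$$\Theta^*_{lj}\propto\frac{\pi(e_l)}{\pi(e_l+e_j)},\qquad\Theta^*_{11}=1.$$

In particular, $\mathcal L$ is injective on $\{\Theta_{11}=0\}$.

All moments of $N$ are finite under (L.a) and (L.b). The squared $\ell^2$ errors of $\hat A_l$ and $\hat B_{lj}$ have expectations at most $\mathbb EN^2/G$ and $\mathbb EN^4/G$. Since $\|u\circ v\|_2\le\|u\|_2\|v\|_2$, the operator norm of $\hat{\mathcal L}-\mathcal L$ is $O_p(G^{-1/2})$.

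So, with probability tending to one, $\hat{\mathcal L}$ is bounded below on $\{\Theta_{11}=0\}$ by a fixed constant. The definition of $\hat\Theta$ gives

$$\|\hat{\mathcal L}(\hat\Theta-\Theta^*)\|\le2\|\hat{\mathcal L}\Theta^*\|=O_p(G^{-1/2}).$$

Hence $\hat\Theta-\Theta^*=O_p(G^{-1/2})$. It follows that $\hat d-d=O_p(G^{-1/2})$, where $d_j=\Theta^*_{1j}/\Theta^*_{j1}=\pi(e_1)/\pi(e_j)$.

*The means.* By (1), $d_jA_j(n)/\sum_ld_lA_l(n)=f(e_j,n)$ for $n\ge1$, and $\mu_j=\sum_nnp_nf(e_j,n)$. For nonnegative vectors $u\ne0$ and $\hat u$,

$$\left\|\frac{\hat u}{|\hat u|}-\frac u{|u|}\right\|_1\le\frac{2\|\hat u-u\|_1}{|u|}.$$

This also holds when $\hat u=0$, if the first fraction is replaced by any probability vector. By (R.c), $|A(n)|\ge cp_n$ for $n\ge1$ and some $c>0$. So, on the event $d/2\le\hat d\le2d$,

$$\|\hat\mu-\mu\|_1\le\sum_nn|\hat p_n-p_n|+C\|\hat d-d\|_1+C\sum_nn\|\hat A(n)-A(n)\|_1.$$

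We have $\mathbb E|\hat p_n-p_n|\le\sqrt{p_n/G}$ and $\mathbb E\|\hat A(n)-A(n)\|_1\le Jn\sqrt{p_n/G}$. Finally, $\sum_nn^2\sqrt{p_n}<\infty$ by the Cauchy–Schwarz inequality, because $\mathbb EN^6<\infty$. All three terms are therefore $O_p(G^{-1/2})$. ∎
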